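# Rates of Estimation for Cluster Proportions in Clusterwise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cluster proportions of a mixture of Gaussian linear regressions are identifiable even if every cluster has its own unknown covariate density. This paper asks how accurately they can be estimated. The densities are bounded or Hölder smooth on a cube, the cluster parameters are separated and lie in a compact set, and the proportions are bounded away from zero. The rate $n^{-1/2}$ can be lost where regression hyperplanes with equal error variances cross. For fixed regression and scale parameters the minimax rate is determined, logarithms included, from the intersection pattern of the hyperplanes, provided that no intersection merely touches the cube. One estimator attains this rate without knowing the parameters or the number $s$ of clusters.

The worst case over the parameters is treated as well. For bounded densities and a common variance the rate is $n^{-1/(2s-1)}$. With unrestricted variances it is strictly slower for every $s\ge3$. For three clusters it is exactly $n^{-3/17}$, although the risk is $O(n^{-1/5})$ at every fixed parameter.

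**Keywords:** Assignment independence; Cluster proportions; Switching regression; Minimax rate; Hyperplane arrangement; Irregular identification

## 1. Introduction

Suppose that a population consists of clusters with different linear relations between a covariate and a response, and that the cluster memberships are not observed. Often the sizes of the clusters matter as much as the relations. Examples are the shares of market segments (DeSarbo and Cron 1988) and the sex ratio of a fish stock for which only age and length are recorded (Hosmer 1974).

The usual mixture model assumes what Hennig (2000) calls *assignment independence*: all clusters have the same covariate distribution. His model with random covariates drops this assumption. I consider it for covariates with densities on $D=[-\frac12,\frac12]^p$.

**Model.** The observations $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. with distribution $F_J$ and density

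$$f_J(x,y)=\sum_{j=1}^s g_j(x)\varphi_j(x,y),\qquad \varphi_j(x,y):=\varphi_{\mu_j(x),\sigma_j^2}(y),\qquad \mu_j(x):=(x',1)\beta_j .$$

Here $\varphi_{\mu,\sigma^2}$ is the Gaussian density and $g_j\ge0$. Cluster $j$ has the parameter $\theta_j=(\beta_j,\sigma_j^2)$, the proportion $\pi_j=\int_D g_j$ and the covariate density $g_j/\pi_j$. The letter $J$ stands for all of these, and $\sum_j\pi_j=1$.

Hennig (2000, Theorem 3.2) proves that $F_J$ determines $J$ up to the order of the clusters if the $\theta_j$ are distinct, the $\pi_j$ are positive, and no covariate distribution gives mass to a hyperplane. His Example 3.1 shows why the last condition is there: mass on the hyperplane where two regressions cross can be passed from one cluster to the other unnoticed. A density has no mass *on* that hyperplane, but it has mass *near* it. How much of the counterexample survives in a sample of size $n$? In other words, how well can the proportions be estimated once they are identifiable?

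Some notation is needed. Fix $\alpha\ge0$ and $M\ge4$, and put $d=\lceil\alpha\rceil-1$. Let $\|g\|_0$ be the supremum norm on $D$. For $\alpha>0$, let $\|g\|_\alpha$ be the largest supremum norm of a derivative of order at most $d$, plus the largest Hölder constant, with exponent $\alpha-d$, of a derivative of order $d$.

**Definition 1.1.** *$\Theta$ is the set of all $\theta=(\theta_1,\dots,\theta_s)$ with $2\le s<M$ and*

$$|\beta_j|\le M,\qquad 1/M\le\sigma_j^2\le M,\qquad |\theta_j-\theta_l|\ge 1/M\quad(j\ne l).$$

*$\Omega(\theta)$ is the set of all $J$ with parameter $\theta$, $\pi_j\ge1/M$ and $\|g_j\|_\alpha\le M$ for all $j$. Further, $\Omega:=\bigcup_{\theta\in\Theta}\Omega(\theta)$ and*

$$R_n(\theta):=\inf_T\sup_{J\in\Omega(\theta)}E_J|T-\pi_1|,$$

*where the infimum is over all estimators, which may use $\theta$.*

Section 2 introduces an estimator that does not use $\theta$ or $s$. Section 3 treats the order of $R_n(\theta)$ for fixed $\theta$, and Section 4 treats its supremum over $\theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants for large $n$. The constants depend on $p,\alpha,M$. In Section 3 and its proofs they may also depend on $\theta$.

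Covariate-dependent proportions have been estimated nonparametrically by Young and Hunter (2010) and Huang and Yao (2012). Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017) obtain minimax rates for the local proportion at a point where the two regression functions differ. The overall proportion is an integral across the crossings, so these results do not give its rate. The rates of Do, Do, and Nguyen (2025) concern constant proportions. I know of no earlier treatment of the present question.

It is known from other models that an average may be estimable only slowly when the information vanishes for some covariate values; see Khan and Tamer (2010), Graham and Powell (2012), and Mou, Ding, Wainwright, and Bartlett (2023). The case of two lines is analogous. With more clusters, several bounded functions $g_j$ have to compensate each other simultaneously, and this is the source of the rates found here. Further sources are credited where they are used.

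## 2. Estimation of the Proportions

The sample is split into two halves. The first half estimates $\theta$ by minimum distance. For a finite signed measure $P$ on $\mathbb R^{p+1}$ with Fourier transform $\widetilde P$, put

$$\|P\|_*^2:=\int|\widetilde P(t)|^2(1+|t|^2)^{-p-1}\,dt .$$

Fix a sequence in $\Omega$ whose distributions are dense in $\{F_J:J\in\Omega\}$ for this norm. Let $\hat J$ be its first member that minimizes the distance to the empirical distribution up to $n^{-1/2}$. Only its parameter $\hat\theta$ is kept.

The second half is used to average a weight function $\psi(x,y)$. As in Donoho (1994), the weights balance maximal bias against variance. Define

$$K_j\psi(x):=\int\psi(x,y)\varphi_j(x,y)\,dy,\qquad \|\psi\|^2:=\int_D\int\psi^2e^{-|y|}\,dy\,dx,\qquad N(u):=\sup_{\|g\|_\alpha\le1}\Big|\int_D ug\Big|,$$

$$\Gamma_n(\theta,\psi):=N(K_1\psi-1)+\sum_{j\ne1}N(K_j\psi)+n^{-1/2}\|\psi\|,\qquad \Gamma_n(\theta):=\inf_{\|\psi\|<\infty}\Gamma_n(\theta,\psi).$$

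Choose $\hat\psi$ with $\Gamma_n(\hat\theta,\hat\psi)\le2\Gamma_n(\hat\theta)$, average $\hat\psi(X_i,Y_i)$ over the second half, and truncate the result to $[0,1]$. This is done with each estimated cluster in the role of cluster 1. There are no measurability problems, because $\hat\theta$ takes countably many values.

Let $\hat\pi_1$ be the value for the estimated cluster nearest to $\theta_1$, and let

$$\hat R_n(\theta):=\sup_{J\in\Omega(\theta)}E_J|\hat\pi_1-\pi_1|\ \ge\ R_n(\theta).$$

**Theorem 2.1.** *$\hat R_n(\theta)\lesssim\Gamma_n(\theta)$, uniformly over $\theta\in\Theta$.*

The proofs are collected in the Appendix. Note that the estimator never has to decide whether two variances are equal or three lines are concurrent.

## 3. Pointwise Rates, Fixed Regression Parameters

**Example 3.1.** Let $p=1$, $\alpha=0$, $\mu_1(x)=x$, $\mu_2(x)=-x$, $\sigma_1^2=\sigma_2^2=1$ and $g_1=g_2=\frac12$. On $[-h,h]$, raise $g_1$ to $\frac34$ and lower $g_2$ to $\frac14$. Then $\pi_1$ grows by $h/2$. On this interval the density is multiplied by $1+\frac12\tanh(xy)$, so the $\chi^2$-distance is at most $h^3$. For $h=o(n^{-1/3})$ the change cannot be detected. Thus $\pi_1$ cannot be estimated faster than $n^{-1/3}$, even if both lines are known.

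Where more regressions meet, more terms cancel. Let $I:=\{j\ne1:\sigma_j^2=\sigma_1^2\}$, and for $j\in I$ let

$$\ell_j:=\mu_1-\mu_j,\qquad H_j:=\{x\in\mathbb R^p:\ell_j(x)=0\}.$$

**Definition 3.2.** *A crossing flat is an intersection $F$ of one or more of the $H_j$ with $F\cap D\neq\emptyset$. Let $c(F)$ be its codimension and $k(F)$ the number of $j\in I$ with $F\subseteq H_j$. Put*

$$\lambda:=\min_F\frac{\alpha+c(F)}{\alpha+2k(F)} .$$

*The crossing flats attaining the minimum are called critical, and $m$ is the largest length of a chain $F_1\supsetneq\dots\supsetneq F_m$ of critical flats. If there is no crossing flat, $\lambda:=m:=1$.*

Since $1\le c(F)\le k(F)$, one has $\lambda<1$ whenever there is a crossing flat.

**Theorem 3.3.** *Let $\theta\in\Theta$ and*

$$r_n:=n^{-\lambda/(1+\lambda)}(\log n)^{(m-1)/(1+\lambda)} .$$

*(a) $\hat R_n(\theta)\lesssim r_n$.*

*(b) If every crossing flat meets the interior of $D$, then $R_n(\theta)\asymp\hat R_n(\theta)\asymp r_n$.*

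For $\alpha=0$, the numbers $2\lambda$ and $m$ are the real log canonical threshold of $\prod_j\ell_j$ near $D$ and its multiplicity. Their combinatorial description is due to Mustață (2006) and Kosta and Windisch (2024), and the volume estimate in the proof is known in that case. I derive it directly for all $\alpha$.

A volume estimate does not give the lower bound. Hiding a change of $g_1$ might require much larger changes of the other $g_j$, which are not allowed. The proof shows that this does not happen along a chain of critical flats.

**Example 3.4.** Assume the condition of Theorem 3.3(b).

1. Let $p=1$, and let $k\ge1$ be the largest number of lines with variance $\sigma_1^2$ that cross line 1 in one point of $D$. Then $r_n=n^{-(\alpha+1)/(2\alpha+2k+1)}$. No finite smoothness restores the rate $n^{-1/2}$.

2. Let the $H_j$ be in general position, that is, $k(F)=c(F)$ for all crossing flats. Let $c\ge1$ be the largest number of them through one point of $D$. Then $r_n=n^{-1/3}(\log n)^{2(c-1)/3}$ for $\alpha=0$, and $r_n=n^{-(\alpha+c)/(2\alpha+3c)}$ for $\alpha>0$.

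One might hope to test assignment independence and to use the parametric model if it is not rejected. This does not help.

**Corollary 3.5.** *Assume that there are crossing flats and that each meets the interior of $D$. Let $J_0\in\Omega(\theta)$ have constant $g_j>1/M$. Then there are $J_n\in\Omega(\theta)$, with the same marginal distribution of $X$, such that*

$$\|F_{J_n}^{\otimes n}-F_{J_0}^{\otimes n}\|_{TV}\to0,\qquad \sqrt n\,\big(\pi_1(J_n)-\pi_1(J_0)\big)\to\infty .$$

Thus no test distinguishes $J_n$ from the assignment independent $J_0$. Yet any confidence interval whose endpoints are $\pi_1(J_0)+O_P(n^{-1/2})$ under $J_0$ has coverage tending to zero under $J_n$.

## 4. Uniform Rates, Varying Regression Parameters

By Theorem 3.3(a), every fixed $\theta$ with $s$ clusters satisfies

$$\hat R_n(\theta)=O\big(n^{-(\alpha+1)/(2\alpha+2s-1)}\big). \tag{1}$$

This order is reached if all variances are equal and all regressions agree on one hyperplane through the interior of $D$. It is tempting to regard this as the worst case, since distinct variances give the rate $n^{-1/2}$. But slightly different variances can be worse than equal ones.

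**Example 4.1.** Add to the lines of Example 3.1 a third cluster with $\mu_3\equiv\delta$ and $\sigma_3^2=1-\delta^2$, for small $\delta>0$. The three slopes are $1,-1,0$, so the parameters are well separated.

Write $\varphi=\varphi_{0,1}$, and $\dot\varphi$ for its derivative with respect to the mean. The heat equation $\partial_{\sigma^2}\varphi=\frac12\partial_\mu^2\varphi$ shows that the term of second order in $\varphi_3$ vanishes: $\varphi_3=\varphi+\delta\dot\varphi+O(\delta^3)$. Therefore

$$\Big(1+\frac x\delta\Big)\varphi_1-\Big(1-\frac x\delta\Big)\varphi_2-\frac{2x}\delta\varphi_3=O\big(|x|^3/\delta+|x|\delta^2\big).$$

For $|x|\le h$ and $\delta=h^{2/3}$ this is $O(h^{7/3})$. Three concurrent lines with equal variances give only $h^2$.

The next theorem shows that no configuration of three clusters is worse than this one. Let $\Theta_s$ consist of the members of $\Theta$ with $s$ clusters, and $\Theta_s^=$ of those among them with $\sigma_1^2=\dots=\sigma_s^2$.

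**Theorem 4.2.** *Let $p\ge1$, $\alpha\ge0$ and $2\le s<M$. The following statements hold for $R_n$, and also with $\hat R_n$ in its place.*

*(a) $\sup_{\theta\in\Theta_s^=}R_n(\theta)\asymp n^{-(\alpha+1)/(2\alpha+2s-1)}$.*

*(b) If $s\ge3$, then $\sup_{\theta\in\Theta_s}R_n(\theta)\gtrsim n^{-(\alpha+1)/(2\alpha+2s-1/3)}$.*

*(c) $\sup_{\theta\in\Theta_3}R_n(\theta)\asymp n^{-(3\alpha+3)/(6\alpha+17)}$.*

In particular, (1) is not uniform for any $s\ge3$. Heinrich and Kahn (2018) found a gap between pointwise and uniform rates for ordinary mixtures, and Ho and Nguyen (2016) showed how the heat equation slows down the estimation of overfitted Gaussian mixtures. In both cases components merge. Here the $\theta_j$ stay apart and remain uniformly estimable at the rate $n^{-1/2}$.

## 5. Conclusion

Hennig's condition on the covariate distributions makes the cluster proportions identifiable, but his counterexample still governs their accuracy. Without assignment independence, the sizes of the clusters can be much harder to estimate than their regressions. For bounded densities, the rates above correspond to 8 times as many observations to halve the error for two crossing lines, and to about 51 times as many in the worst case for three clusters.

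Three limitations remain. I have not determined the uniform rate for four or more clusters with unrestricted variances. The lower bound of Theorem 3.3 excludes flats that meet only the boundary of $D$. Finally, the estimator uses $\alpha$ and $M$ and was not designed for fast computation.

## Appendix

Four elementary facts are used.

**(A1)** The functions $\partial_\mu^i\varphi_{\mu,\sigma^2}$ are linearly independent for distinct triples $(i,\mu,\sigma^2)$. Indeed, each is $\varphi_{\mu,\sigma^2}$ times a polynomial of exact degree $i$, and the lexicographically largest $(\sigma^2,\mu)$ dominates as $y\to\infty$.

**(A2)** For a fixed variance, let $\varphi[z_1,\dots,z_r]$ be the divided difference of $\mu\mapsto\varphi_{\mu,\sigma^2}$. It is continuous in the nodes and is an average of $\partial_\mu^{r-1}\varphi_{\mu,\sigma^2}/(r-1)!$ over their convex hull. For distinct nodes it equals $\sum_j\varphi_{z_j,\sigma^2}/\prod_{l\ne j}(z_j-z_l)$. The functions $\varphi[z_1],\dots,\varphi[z_1,\dots,z_r]$ have the same span as the $r$ functions $\partial_\mu^i\varphi_{z,\sigma^2}$, where $z$ is a node and $i$ is less than its multiplicity. (For Newton interpolation and Hermite polynomials in mixture problems, compare Wu and Yang 2020.)

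**(A3)** For polynomials of bounded degree and any cube $Q$, scaling and compactness give

$$\int_QP^2\asymp|Q|\sup_QP^2,\qquad \sup_Q|P_1P_2|\asymp\sup_Q|P_1|\,\sup_Q|P_2|.$$

If $Q\subseteq D$ has side $h$, and $u$ is orthogonal on $Q$ to all polynomials of degree at most $d$, Taylor's formula gives $|\int_Qug|\lesssim h^\alpha\|g\|_\alpha\int_Q|u|$. For $\alpha=0$ the only such polynomial is $0$.

**(A4)** Let $J_0\in\Omega(\theta)$ have constant $g_j>1/M$, for example $g_j=1/s$. Suppose that $u_1,\dots,u_s$ satisfy

$$\sum_ju_j=0,\qquad\|u_j\|_\alpha\lesssim1,\qquad\int_D\int\frac{(\sum_ju_j\varphi_j)^2}{\sum_j\varphi_j}\,dy\,dx\lesssim\frac1n. \tag{2}$$

For small $\epsilon>0$, the functions $g_j+\epsilon u_j$ define a member of $\Omega(\theta)$ at $\chi^2$-distance $O(\epsilon^2/n)$ from $F_{J_0}$. The distributions of the samples then have total variation distance $O(\epsilon)$. Le Cam's two-point argument gives $R_n(\theta)\gtrsim|\int u_1|$.

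### Proof of Theorem 2.1

**a) Estimation of $\theta$.** This step is a compactness argument of the kind used by Chen (1995). If $\theta,\bar\theta$ have the same number of clusters, let $\delta(\theta,\bar\theta)$ be the minimum over relabelings of $\min(1,\max_j|\theta_j-\bar\theta_j|)$. Otherwise let it be 1. I claim that

$$\delta(\theta,\bar\theta)\lesssim\|F_J-F_{\bar J}\|_*\qquad\text{for all }J,\bar J\in\Omega. \tag{3}$$

Otherwise there is a sequence of pairs with $\delta>0$ and $\|F_J-F_{\bar J}\|_*=o(\delta)$. Along a subsequence, the numbers of clusters are constant, the parameters converge, and the $g_j,\bar g_j$ converge weak\* in $L^\infty(D)$. The two limits have distinct parameters, positive proportions, bounded densities and the same characteristic function. By Hennig's theorem they agree.

After relabeling, $\theta$ and $\bar\theta$ therefore tend to the same $\theta^0$, and $\delta\to0$. We may also assume that $(\bar\theta_1-\theta_1)/\delta\to(b,v)\ne0$.

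Let $O$ be the set of interior points of $D$ at which the pairs $(\mu_j(x),\sigma_j^2)$ of $\theta^0$ are distinct. It is open and has full measure. Let $\bar g_1^0$ be the limit of $\bar g_1$, and choose a smooth $\chi\ge0$ with compact support in $O$ and

$$C_0:=\int\chi(x)\big[((x',1)b)^2+v^2\big]\bar g_1^0(x)\,dx>0 .$$

By (A1), the $3s$ functions $\varphi_j,\partial_\mu\varphi_j,\partial_{\sigma^2}\varphi_j$ have uniformly invertible Gram matrices in $L^2(dy)$ for $x\in\operatorname{supp}\chi$ and $\theta$ near $\theta^0$. Take the dual basis in their span, and let $\xi,\zeta$ be its members belonging to $\partial_\mu\varphi_1,\partial_{\sigma^2}\varphi_1$.

The functions $\psi=\chi\cdot[(x',1)b\,\xi+v\zeta]$ are bounded in the Sobolev space $H^{p+1}(\mathbb R^{p+1})$. By Parseval's identity, $\int\psi\,d(F_{\bar J}-F_J)=o(\delta)$. But $\int\psi\,dF_J=0$, and Taylor expansion of the $\bar\varphi_j$ gives $\int\psi\,dF_{\bar J}=\delta(C_0+o(1))$. This contradiction proves (3).

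The empirical distribution $P$ of the first half satisfies $E\|P-F_J\|_*^2\lesssim1/n$, and $\|F_{\hat J}-F_J\|_*\le2\|P-F_J\|_*+n^{-1/2}$. Hence $Z:=\sqrt n\,\delta(\theta,\hat\theta)$ satisfies $EZ^2\lesssim1$.

**b) Estimation of $\pi_1$.** The densities $f_J$, the $\varphi_j$ and the parameter derivatives of the $\varphi_j$ are $\lesssim e^{-|y|}$. Taking $g=1$ gives $N(K_1\psi-1)\ge1-C\|\psi\|$, so $\Gamma_n(\theta)\gtrsim n^{-1/2}$. The event $\delta(\theta,\hat\theta)\ge1/(2M)$ has probability $O(1/n)$ and can therefore be ignored.

Outside this event, the estimated clusters are matched to the nearest true ones. Replacing $\theta$ by $\hat\theta$ changes $K_j\psi$ by $O(Zn^{-1/2}\|\psi\|)$ in $L^1(D)$. Thus $\Gamma_n(\theta,\psi)$ and $\Gamma_n(\hat\theta,\psi)$ differ at most by a factor $1+CZ$, for all $\psi$. It follows that

$$\Gamma_n(\theta,\hat\psi)\le2(1+CZ)^2\,\Gamma_n(\theta).$$

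Given the first half, the bias and the standard deviation of the average of $\hat\psi$ are both $\lesssim\Gamma_n(\theta,\hat\psi)$. Taking expectations completes the proof. ∎

### Proof of Theorem 3.3

**a) Preparation.** Put $\Delta:=\prod_{j\in I}\ell_j$. Group the clusters by variance and order each group, with cluster 1 last in its group. Within each group form the successive divided differences at the nodes $\mu_j(x)$. By (A1) and (A2), these $s$ functions are linearly independent for every $x\in D$, and they are continuous in $x$.

Let $\omega(x,\cdot)$ be the member of the dual basis, in their span, that belongs to the last divided difference in the group of cluster 1. It is bounded by compactness. Newton's interpolation formula gives

$$K_1\omega=\Delta,\qquad K_j\omega=0\quad(j\ne1). \tag{4}$$

For any function $\gamma(x)$, the choice $\psi=\gamma\omega$ yields

$$\Gamma_n(\theta)\lesssim N(\gamma\Delta-1)+n^{-1/2}\Big(\int_D\gamma^2\Big)^{1/2}. \tag{5}$$

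If there is no crossing flat, take $\gamma=1/\Delta$ for the upper bound. For the lower bound use (A4) with $u_1=-u_2=n^{-1/2}$ and all other $u_j=0$.

From now on let $\lambda<1$. Put

$$\eta:=\frac1{nr_n},\qquad L:=\log_2\frac1\eta,\qquad\text{so that}\quad\eta^\lambda L^{m-1}\asymp r_n .$$

By (5) and Theorem 2.1, part (a) follows once $\gamma$ is found with

$$N(\gamma\Delta-1)\lesssim\eta^\lambda L^{m-1},\qquad\int_D\gamma^2\lesssim\eta^{\lambda-1}L^{m-1}. \tag{6}$$

**b) Construction of $\gamma$ for $\alpha>0$.** For a cube $Q\subseteq D$ of side $h_Q$, (A3) gives

$$\rho_Q:=\sup_Q|\Delta|\asymp\prod_{j\in I}\big(|\ell_j(x)|+h_Q\big)\qquad(x\in Q). \tag{7}$$

Subdivide $D$ dyadically, stopping at a cube as soon as $h_Q^\alpha\rho_Q^2\le\eta$. Comparison with the parent cube shows that every final cube has $h_Q^\alpha\rho_Q^2\asymp\eta$.

On a final cube put $\gamma=\Delta P_Q$, where $P_Q$ is the polynomial of degree at most $d$ with

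$$\int_Q\Delta^2P_QP=\int_QP\qquad\text{for all $P$ of degree at most }d .$$

Taking $P=P_Q$ and using (A3) gives $\sup_Q|P_Q|\lesssim\rho_Q^{-2}$. Hence $|\gamma\Delta|\lesssim1$ and $\int_Q\gamma^2\lesssim|Q|h_Q^\alpha/\eta$. By the last statement of (A3), $N(\gamma\Delta-1)\lesssim\sum_Q|Q|h_Q^\alpha$. So (6) follows from

$$\sum_Q|Q|h_Q^\alpha\lesssim\eta^\lambda L^{m-1}. \tag{8}$$

**c) Proof of (8).** By compactness there is $\epsilon_0>0$ with this property: if some of the $|\ell_j|$ are at most $\epsilon_0$ at one point of $D$, then these $\ell_j$ have a common zero in $D$. For $x\in D$ and $i\ge1$ let

$$E_i(x):=\bigcap\{H_j:\ |\ell_j(x)|\le\epsilon_02^{-i}\}.$$

This is a crossing flat or $\mathbb R^p$; put $c(\mathbb R^p)=k(\mathbb R^p)=0$. The flats $E_i(x)$ increase with $i$, and $\operatorname{dist}(x,E_i(x))\lesssim2^{-i}$.

Let $x$ lie in a final cube of side $2^{-\nu}$, and let $\nu_F$ be the number of $i\le\nu$ with $E_i(x)=F$. The inclusion $E_i(x)\subseteq H_j$ follows from $|\ell_j(x)|\le\epsilon_02^{-i}$, and it implies $|\ell_j(x)|\lesssim2^{-i}$. Hence

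$$|\ell_j(x)|+2^{-\nu}\asymp2^{-\#\{i\le\nu:\,E_i(x)\subseteq H_j\}} .$$

By (7) and the stopping rule,

$$\sum_F\nu_F\,(\alpha+2k(F))=L+O(1). \tag{9}$$

The numbers $\nu_F$ determine $E_1,\dots,E_\nu$. Choose orthonormal coordinates in which $E_i=\{z_1=\dots=z_{c(E_i)}=0\}$. Then $|z_a|\lesssim2^{-\#\{i\le\nu:\,c(E_i)\ge a\}}$. So the points with given $(\nu_F)$ have volume $\lesssim2^{-\sum\nu_Fc(F)}$. Their contribution to (8) is at most a constant times

$$2^{-\sum\nu_F(\alpha+c(F))}\asymp\eta^\lambda\,2^{-\sum\nu_Fe_F},\qquad e_F:=\alpha+c(F)-\lambda(\alpha+2k(F)).$$

Here $e_F=0$ for critical flats, and $e_F>0$ for all others, including $\mathbb R^p$.

The flats with $\nu_F>0$ form one of finitely many chains, and each chain has at most $m$ critical members. Given the $\nu_F$ of the other members, (9) leaves $O(L^{m-1})$ choices for the critical ones. The remaining sums are convergent geometric series. This proves (8).

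**d) The case $\alpha=0$.** Apply the argument of c) to the points with $t/2<\Delta^2\le t$, taking $\nu=\infty$ and omitting $F=\mathbb R^p$ from the sums. Then (9) holds with $\log_2(1/t)$ in place of $L$, and

$$\big|\{x\in D:\ t/2<\Delta(x)^2\le t\}\big|\lesssim t^\lambda\log^{m-1}(1/t)\qquad(0<t\le\tfrac12).$$

Put $\gamma=1/\Delta$ where $\Delta^2>\eta$, and $\gamma=0$ elsewhere. Summation over dyadic values of $t$ gives (6), because $0<\lambda<1$. Part (a) is proved.

**e) Cells for the lower bound.** Let $F_1\supsetneq\dots\supsetneq F_m$ be critical, with $c_i=c(F_i)$ and $k_i=k(F_i)$. Choose $x_0\in F_m$ in the interior of $D$. Write $x-x_0=(z_1,\dots,z_{m+1})$ in orthonormal blocks such that $F_i=\{z_1=\dots=z_i=0\}$. The last block may be absent.

Let $S:=\{1\}\cup\{j\in I:F_m\subseteq H_j\}$. For $j\ne l$ in $S$, the difference $\mu_j-\mu_l$ is a nonzero linear form $\sum_{i\le m}a_i'z_i$. Let $e=e(j,l)$ be the last index with $a_e\ne0$. The form vanishes on $F_i$ exactly if $i\ge e$.

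Fix a closed ball $U$ of vectors $\zeta=(\zeta_1,\dots,\zeta_{m+1})$ on which

- $1<|\zeta_i|<2$ for $i\le m$,
- $|\zeta_{m+1}|<\frac12\operatorname{dist}(x_0,\partial D)$, and
- none of the forms $a_e'\zeta_e$ vanishes.

Let $A\ge2$ be a large constant. For a tuple $\nu=(\nu_1,\dots,\nu_m)$ of positive integers put $h_i:=A^{-(\nu_i+\dots+\nu_m)}$ and $h_{m+1}:=1$. Let $U_\nu$ be the image of $U$ under $z_i=h_i\zeta_i$. These cells are disjoint, lie in $D$, and have volume $|U_\nu|\asymp A^{-\sum\nu_ic_i}$.

On $U_\nu$, the function $(\mu_j-\mu_l)/h_e=a_e'\zeta_e+O(1/A)$ is a linear form in $\zeta$ with bounded coefficients, and it is bounded away from zero. Hence

$$\Delta_j:=\prod_{l\in S\setminus\{j\}}(\mu_j-\mu_l)\quad\text{satisfies}\quad|\Delta_j|\asymp A^{-\sum_i\nu_iq_{ij}}\ \text{ on }U_\nu,$$

where $q_{ij}$ is the number of $l\in S\setminus\{j\}$ with $\mu_l\equiv\mu_j$ on $F_i$. In particular $q_{i1}=k_i$.

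**f) The perturbation.** The key point is that

$$q_{ij}\le k_i\qquad(j\in S,\ i\le m). \tag{10}$$

If $\mu_j\equiv\mu_1$ on $F_i$, equality holds. Otherwise $F_i\cap H_j$ contains $F_m$, so it is a crossing flat of codimension $c_i+1$. It lies in $H_l$ for at least $k_i+q_{ij}+1$ indices $l$. Since $F_i$ is critical,

$$\alpha+c_i+1\ \ge\ \lambda(\alpha+2k_i+2q_{ij}+2)=\alpha+c_i+2\lambda(q_{ij}+1).$$

Also $\lambda=(\alpha+c_i)/(\alpha+2k_i)\ge1/(2k_i)$. Therefore $q_{ij}+1\le1/(2\lambda)\le k_i$, which proves (10).

Select $\asymp L^{m-1}$ tuples $\nu$ with $A^{-\sum\nu_i(\alpha+2k_i)}\asymp\eta$. To do so, let $\nu_2,\dots,\nu_m$ range up to a small multiple of $L$ and adjust $\nu_1$. Because all $F_i$ are critical, the selected cells satisfy

$$h_1^\alpha\Delta_1^2\asymp\eta,\qquad h_1^\alpha|U_\nu|\asymp\eta^\lambda .$$

Fix a smooth, nonzero $\chi\ge0$ supported in the interior of $U$. On each selected cell put

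$$u_j:=h_1^\alpha\,\chi(\zeta)\,\Delta_1/\Delta_j\qquad(j\in S),$$

and let $u_j=0$ in all other cases.

By (10), $\chi\Delta_1/\Delta_j$ and its $\zeta$-derivatives are bounded uniformly in $\nu$. As $h_1$ is the smallest scale, the $x$-derivatives of $u_j$ of order $i$ are $O(h_1^{\alpha-i})$. So each cell contributes a function of bounded norm $\|\cdot\|_\alpha$. Two points meet at most two cells, and hence $\|u_j\|_\alpha\lesssim1$. Further, $\sum_ju_j=0$, since divided differences of a constant vanish.

By (A2),

$$\sum_ju_j\varphi_j=h_1^\alpha\chi\,\Delta_1\,\varphi[\mu_j:j\in S],\qquad \int\frac{\varphi[\mu_j:j\in S]^2}{\varphi_1}\,dy\lesssim1,$$

because the variances are equal and the means are bounded. The integral in (2) is thus $\lesssim L^{m-1}\eta^{1+\lambda}\asymp1/n$. On the other hand, $\int u_1\asymp L^{m-1}\eta^\lambda\asymp r_n$. Now (A4) gives part (b). ∎

### Proof of Corollary 3.5

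Use the functions $u_j$ just constructed, with $\epsilon=1/\log n$ in (A4). The total variation distance is $O(1/\log n)$, and $\sqrt n\,r_n/\log n\to\infty$ because $\lambda<1$. ∎

### Proof of Theorem 4.2

**a) A bound for $\Gamma_n$.** There are fewer than $M^2$ gradients $z$ of differences $\mu_j-\mu_l$. So there is a unit vector $e$ with $|e'z|\gtrsim|z|$ for all of them. Separation of the parameters gives

$$|\mu_j-\mu_l|+|\partial_e(\mu_j-\mu_l)|+|\sigma_j^2-\sigma_l^2|\gtrsim1\quad\text{on }D\qquad(j\ne l). \tag{11}$$

Let a bounded number of polynomials $P$ of bounded degree be given. Define $h(x)$ as the minimum of 1 and the moduli of the complex zeros of those polynomials $t\mapsto P(x+te)$ that are not identically zero. Factorization shows that, where $h(x)>0$,

$$|\partial_e^iP(x)|\lesssim h(x)^{-i}|P(x)|. \tag{12}$$

For $\epsilon<1$, the set $\{h\le\epsilon\}$ meets each line of direction $e$ in length $O(\epsilon)$. Therefore it meets each cube of side $\tau$ in volume $O(\epsilon\tau^{p-1})$.

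Suppose that $\kappa\ge1$, and that on $\{h>0\}$ some function $\omega_0(x,y)$ satisfies

$$K_1\omega_0=1,\qquad K_j\omega_0=0\ \ (j\ne1),\qquad\int\omega_0^2e^{-|y|}\,dy\lesssim h^{-2\kappa}. \tag{13}$$

I claim that then

$$\Gamma_n(\theta)\lesssim n^{-(\alpha+1)/(2\alpha+2\kappa+1)}. \tag{14}$$

Divide $D$ into equal cubes $Q$ of side $\tau\asymp n^{-1/(2\alpha+2\kappa+1)}$, and let $G=\{h>\epsilon_1\tau\}$. If the constant $\epsilon_1$ is small, $Q\setminus G$ is a small fraction of $Q$. Then (A3) gives $\int_{Q\cap G}P^2\gtrsim|Q|\sup_QP^2$ for polynomials $P$ of degree at most $d$.

Let $P_Q$ be the polynomial of degree at most $d$ with $\int_{Q\cap G}P_QP=\int_{Q\setminus G}P$ for all such $P$. Taking $P=P_Q$ gives $\sup_Q|P_Q|\lesssim|Q\setminus G|/|Q|$. Put $\gamma=1+P_Q$ on $Q\cap G$, and $\gamma=0$ outside $G$. Then $\gamma-1$ is orthogonal on $Q$ to these polynomials, and $\int_Q|\gamma-1|\lesssim|Q\setminus G|$. Consequently

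$$N(\gamma-1)\lesssim\tau^\alpha|D\setminus G|\lesssim\tau^{\alpha+1},\qquad\|\gamma\omega_0\|^2\lesssim\int_Gh^{-2\kappa}\lesssim\tau^{1-2\kappa},$$

which proves (14).

**b) Common variance.** Apply a) to the polynomials $\ell_j$. By (11) and (12), $|\ell_j|\gtrsim h$, so $|\Delta|\gtrsim h^{s-1}$. The function $\omega$ of (4) is bounded uniformly over the compact set $\Theta_s^=$. Thus $\omega_0=\omega/\Delta$ satisfies (13) with $\kappa=s-1$, and Theorem 2.1 gives the upper bound in (a). The lower bound is Theorem 3.3(b) for $\mu_j(x)=jx_1$ and $\sigma_j^2=1$.

**c) Unrestricted variances, lower bound.** Put $r=s-2$ and $t=x_1$, and in this step let

$$h:=n^{-1/(2\alpha+2s-1/3)},\qquad\delta:=h^{2/3}.$$

Take $b_j=j/M$ for $j\le r$ and $b_{r+1}=-(b_1+\dots+b_r)$. Let $\mu_j=b_jt$ and $\sigma_j^2=1$ for $j\le r+1$.

Define the Hermite polynomials by $e^{\xi z-z^2/2}=\sum_i\mathrm{He}_i(\xi)z^i/i!$. Let $\xi$ be a zero of $\mathrm{He}_{r+1}$; it is real, and $\mathrm{He}_r(\xi)\ne0$. Put $\mu_s\equiv\xi\delta$ and $\sigma_s^2=1-\delta^2$. This defines a member of $\Theta_s$ for large $n$.

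Write $\varphi^{(i)}=\partial_\mu^i\varphi_{\mu,1}|_{\mu=0}$. Taylor expansion in $L^2(dy/\varphi_{0,1})$ and the heat equation give

$$\varphi_j=\sum_{i=0}^{r+1}\frac{(b_jt)^i}{i!}\varphi^{(i)}+O(|t|^{r+2})\quad(j<s),\qquad\varphi_s=\sum_{i=0}^{r}\frac{\delta^i\mathrm{He}_i(\xi)}{i!}\varphi^{(i)}+O(\delta^{r+2}).$$

Put $w_s=-(t/\delta)^r$, and define $w_1,\dots,w_{r+1}$ by the Vandermonde system

$$\sum_{j\le r+1}w_jb_j^i=(t/\delta)^{r-i}\,\mathrm{He}_i(\xi),\qquad i=0,\dots,r .$$

The $w_j$ are fixed polynomials in $t/\delta$, their sum over $j\le s$ is zero, and the terms of order $i\le r$ in $\sum_jw_j\varphi_j$ cancel.

At $t=0$ one has $w_j=\mathrm{He}_r(\xi)/\prod_{l\ne j}(b_j-b_l)\ne0$ for $j\le r+1$. At this point, therefore, $\sum_{j\le r+1}w_jb_j^{r+1}=\mathrm{He}_r(\xi)\sum_jb_j=0$. Hence, for $|t|\le h$,

$$\sum_jw_j\varphi_j=O\big(|t|^{r+2}/\delta+|t|^r\delta^2\big)=O(h^{s-2/3}).$$

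Let $u_j=h^\alpha\chi(t/h)w_j$, where $\chi\ge0$ is smooth, nonzero and supported in $[-1,1]$. The slopes $b_j$ have both signs, so $\sum_j\varphi_j\gtrsim\varphi_{0,1}$. Thus (2) holds, the integral being $\lesssim h^{2\alpha+1+2s-4/3}=1/n$. Since $|\int u_1|\asymp h^{\alpha+1}$, (A4) proves (b) and the lower bound in (c).

**d) Three clusters, reduction to minors.** It remains to verify (13) on $\Theta_3$ with $\kappa=7/3$. Put

$$a=\mu_2-\mu_1,\qquad b=\partial_ea,\qquad v=\sigma_2^2-\sigma_1^2,\qquad S=a^2+v,$$

and define $\tilde a,\tilde b,\tilde v,\tilde S$ in the same way for cluster 3. Let $w=\max(|a|,|\tilde a|,|v|,|\tilde v|)$.

Define polynomials $T_i(x,y)$ by $\sum_iT_iz^i/i!=\exp(z(y-\mu_1)-\sigma_1^2z^2/2)$. Then $K_1T_i=0$ for $i\ge1$, and

$$(K_2T_i)_{i=1}^4=V:=\big(a,\ S,\ 3aS-2a^3,\ 3S^2-2a^4\big).$$

Let $\tilde V$ be the corresponding vector for cluster 3, and let $W_{il}=V_i\tilde V_l-V_l\tilde V_i$. In particular,

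$$W_{12}=a\tilde a(\tilde a-a)+a\tilde v-\tilde av,\qquad W_{13}=a\tilde a(\tilde a^2-a^2+3\tilde v-3v),$$

$$W_{24}=3v\tilde v(\tilde v-v)+O(w^4).$$

Define $h$ as in a), from $a$ and the six minors. By (11) and (12), $w\gtrsim h$. I claim that

$$\max_{i<l}|W_{il}|\gtrsim w\,h^{7/3}. \tag{15}$$

Given (15), choose at each $x$ a largest minor $W_{il}$. Put $\omega_0=1-\gamma_iT_i-\gamma_lT_l$, with coefficients determined by $K_2\omega_0=K_3\omega_0=0$. The entries of $V$ and $\tilde V$ are $O(w)$, so Cramer's rule gives $|\gamma_i|+|\gamma_l|\lesssim h^{-7/3}$. This is (13).

Suppose that (15) fails. Then there is a sequence of pairs $(\theta,x)$ with $h>0$ along which, by (12), every minor $W$ satisfies

$$\partial_e^iW=o\big(wh^{7/3-i}\big),\qquad i=0,1,2,3. \tag{16}$$

I pass to subsequences on which all bounded quantities converge, and distinguish two cases.

**e) The limit of $w$ is positive.** In the limit, all minors and their first derivatives vanish. So $V$ and $\tilde V$ are linearly dependent and not both zero. There are three possibilities.

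- One vector is zero, say $\tilde V=0$. Then $\tilde b\ne0$ by (11), and $\partial_eW_{1l}=-\tilde bV_l$ for $l\ge2$. Hence $V_2=V_3=0$, which forces $V=0$.

- $\tilde V=V$. Then $\tilde b\ne b$ by (11). Since $\partial_eW_{12}=(\tilde b-b)(2a^2-S)$ and $\partial_eW_{13}=2(\tilde b-b)a^3$, again $V=0$.

- $\tilde V=\tau V\neq0$ with $\tau\ne1$. Then $\tilde a=\tau a$ and $\tilde S=\tau S$, and the fourth coordinate gives $3S^2=2(\tau^2+\tau+1)a^4$. Thus $a\ne0$, and the third coordinate gives $3S=2(\tau+1)a^2$. Together these imply $\tau^2-\tau+1=0$, which has no real solution.

Each possibility leads to a contradiction.

**f) The limit of $w$ is zero.** By (11), $b$, $\tilde b$ and $\tilde b-b$ are bounded away from zero. Since $\partial_e^3W_{12}=6b\tilde b(\tilde b-b)$, (16) with $i=3$ gives $h=o(w^{3/2})$. So every minor satisfies

$$W=o(w^4),\qquad\partial_eW=o(w^3),\qquad\partial_e^2W=o(w). \tag{17}$$

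From $W_{12}$ and $\partial_eW_{12}$ one obtains

$$a\tilde v-\tilde av=O(w^3),\qquad b\tilde v-\tilde bv=O(w^2). \tag{18}$$

The second relation gives $W_{24}=3v^3(\tilde b/b)(\tilde b/b-1)+O(w^4)$. Hence $v,\tilde v=o(w)$, and $(a,\tilde a)/w$ tends to some $(a_0,\tilde a_0)\ne0$.

Write $b,\tilde b$ also for the limits of the slopes. The relation $\partial_e^2W_{12}=o(w)$ becomes

$$\frac{a_0}b+\frac{\tilde a_0}{\tilde b}+\frac{\tilde a_0-a_0}{\tilde b-b}=0. \tag{19}$$

If $a_0\tilde b=\tilde a_0b$, the three terms would be equal and hence zero, which is impossible. So the linear system (18), with its first equation divided by $w$, is uniformly invertible. It follows that $v,\tilde v=O(w^2)$. Let $(v,\tilde v)/w^2\to(v_0,\tilde v_0)$.

Put $A=a_0+bt$ and $\tilde A=\tilde a_0+\tilde bt$. The polynomials $W_{12}(x+wte)/w^3$ and $W_{13}(x+wte)/w^4$ in $t$ converge coefficientwise to

$$P_1=A\tilde A(\tilde A-A)+A\tilde v_0-\tilde Av_0,\qquad P_2=A\tilde A\,(\tilde A^2-A^2+3\tilde v_0-3v_0).$$

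By (17), both vanish at $t=0$ together with their first derivatives.

Suppose that $a_0=0$. Then $P_1(0)=0$ gives $v_0=0$, and $P_1'(0)=0$ gives $\tilde v_0=-\tilde a_0^2$. But then $P_2'(0)=-2b\tilde a_0^3\ne0$. The case $\tilde a_0=0$ is symmetric.

Hence $a_0\tilde a_0\ne0$. The last factor of $P_2$ must then vanish at $0$ together with its derivative, so $\tilde a_0\tilde b=a_0b$. Thus $(a_0,\tilde a_0)$ is a nonzero multiple of $(\tilde b,b)$, and (19) reads $\tilde b/b+b/\tilde b=1$. No real numbers satisfy this.

This proves (15). Part (c) follows from (14) with $\kappa=7/3$ and Theorem 2.1. ∎
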